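# Decomposing the Filters of Non-expansive Deep Networks: Truncation Error versus Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** A DCFNet expands the filters of a convolutional neural network (CNN) in $K$ fixed bases. Experiments indicate that a small $K$ loses little accuracy, yet adding up the errors layer by layer requires $K$ of order $L^2$ at depth $L$. We show that polylogarithmically many bases suffice when the layers are non-expansive. Suppose that each filter radius is at most a constant times the scale of the preceding average pooling, and that $K$ exceeds an absolute constant. Then a fixed linear map replaces every filter by a combination of $K$ Fourier-Bessel bases of twice the radius, and changes the output by at most $CL^{C/\sqrt K}/\sqrt K$ times the input norm. The filters need not be smooth, the widths are arbitrary, and nothing is retrained. Up to the values of the constants, no filter-by-filter rule does better with any $K$ bases. The proof rests on a comparison principle: in a non-expansive network, the errors from discarding high frequencies do not accumulate with depth. The same principle gives bounds for aliasing, for random bases, and for three, six and ten bases.

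## 1. Introduction

Much of the spatial detail in the filters of a trained CNN appears to be redundant. Qiu, Cheng, Calderbank and Sapiro (2018) exploited this in the Decomposed Convolutional Filters network (DCFNet), whose filters are learned combinations of $K$ fixed bases. They observed that a few Fourier-Bessel (FB) bases retain the accuracy of the full network, and that random bases do reasonably well. Their theory shows that a suitably normalized DCFNet is stable to deformations. It leaves open how much of a CNN survives the decomposition.

The difficulty comes from the nonlinearity. Each activation creates high frequencies that the next truncated filter fails to reproduce. One layer can incur an error of order $K^{-1/2}$, so the usual telescoping argument gives $LK^{-1/2}$ for $L$ layers.

This paper shows that these errors do not add up when the convolutions and activations are non-expansive. Suppose that two such networks have the same activations and that their filters agree at all frequencies below $1/t$. Then their outputs differ by at most nine times the effect of translating the input by a distance $t$, **at every depth** (Theorem 3.2, Corollary 3.3). The cutoff may decrease after each average pooling, and one of the networks may run on a pixel grid.

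Our main result applies this principle to FB bases. When the filter radii are bounded by the pooling scale, the worst-case relative error of a $K$-term decomposition is

$$\frac{L^{\Theta(1/\sqrt K)}}{\sqrt K},$$

up to constant factors and as long as this quantity is small. FB bases attain this rate (Theorem 3.5), and no rule that replaces filters one at a time improves on it with any other bases (Theorem 4.1). In particular, $K=O(\varepsilon^{-2}+\log^2L)$ bases give accuracy $\varepsilon$.

We also treat the other choices that appear in the experiments of Qiu et al.

- Gaussian random bases in an $N$-dimensional filter space match $K$ FB bases once their number is of order $K(K+\log N)$ (Theorem 3.6).
- With filters of radius $r$, three FB bases give error $O(L^{1/2}r\|\nabla x\|)$ and ten give $O(L^{1/4}r\|\nabla x\|)$ (Theorem 3.8). Both exponents are optimal for filter-by-filter rules that do not depend on $L$ (Proposition 4.2).
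- Under the $L^1$ normalization of Qiu et al., together with an $L^2$ bound on the filters, six FB bases give $O(r\|\nabla x\|)$ at every depth (Theorem 3.10). No such rule achieves this with five bases (Proposition 4.2).

### 1.1 Related works

**Deep networks with bases.** Fixed bases with learned coefficients include Gaussian derivatives (Jacobsen et al., 2016), FB bases (Qiu et al., 2018; Cheng et al., 2019) and cosine bases (Ulicny et al., 2020). Dziedzic et al. (2019) study frequency truncation experimentally. The stability theory of Mallat (2012), Qiu et al. (2018) and Bietti and Mairal (2019) also uses non-expansive layers, but it compares one network on two inputs. We compare two networks on one input.

**Accumulation of errors.** The standard bound for perturbed weights sums the errors of the layers (Neyshabur et al., 2018). The closest analyses of the frequencies created by activations concern the discretization of neural operators (Lanthaler et al., 2024; Bendahi et al., 2026). They allow expansive layers, and their constants grow with depth. Zhang (2019) and Karras et al. (2021) reduce aliasing by changing the architecture. We know of no earlier depth-independent truncation or aliasing bound for general non-expansive CNNs.

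**Techniques.** Comparing two solutions at nearby points is the doubling of variables of Kruzhkov (1970) and Kuznetsov (1976). Our observation is that a weight which is both positive and band-limited makes this comparison monotone through a CNN. The weight is a radial version of the kernel of Bohman (1960). We also use the maximally flat polynomials of Herrmann (1971). For linear networks, rates like those in Theorem 3.8 are familiar from difference schemes (Brenner et al., 1975).

## 2. Decomposed Convolutional Filters

### 2.1 Notation and assumptions

Signals belong to $L^2(\mathbb R^2;\mathbb R^M)$, with norm $\|\cdot\|$. We write $\hat w(\xi)=\int e^{-iu\cdot\xi}\,dw(u)$, and in Plancherel's formula we integrate against $d\xi/(2\pi)^2$. Matrices carry the operator norm. The disk of radius $r$ is $D(r)$, translation by $v$ is $T_v$, and

$$\omega(x,t)=\sup_{|v|\le t}\|T_vx-x\|.$$

Thus $\omega(x,\lambda t)\le(1+\lambda)\omega(x,t)$ and $\omega(x,t)\le t\|\nabla x\|$. Constants $c,C$ are absolute unless stated otherwise.

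A CNN of depth $L$ is a map $F(x)=x^{(L)}$, where

$$x^{(0)}=x,\qquad x^{(l)}=\sigma_l\big(W_lP_l\,x^{(l-1)}\big).\tag{1}$$

Here $P_l$ is a pooling convolution acting on each channel, and $W_l$ is a real convolution from $M_{l-1}$ to $M_l$ channels. We assume:

> **(A1)** $\sigma_l:\mathbb R^{M_l}\to\mathbb R^{M_l}$ is non-expansive, $\sigma_l(0)=0$, and $\sigma_l$ is applied at each point.
>
> **(A2)** $\|\hat W_l\|_\infty:=\sup_\xi\|\hat W_l(\xi)\|\le1$.
>
> **(A3)** $|\hat P_l(\xi)|^2\le(1+s_l^2|\xi|^2)^{-1}$ for some $s_l\ge0$.

ReLU with biases satisfies (A1) once the response to the zero input is subtracted. All our decompositions preserve the integral of each filter, so the biases stay unchanged. Condition (A2) is spectral normalization. By Schur's test, it follows from the condition $B_l\le1$ of Qiu et al. after $x^{(l)}$ is rescaled by $M_l^{-1/2}$.

In (A3), a layer without pooling has $s_l=0$. Gaussian pooling with standard deviation $s$ has $s_l=s$, and averaging over a square has $s_l$ proportional to its side.

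### 2.2 Decomposition of a given network

The FB bases on the unit disk are the Dirichlet eigenfunctions

$$\psi_{m,q}(r,\vartheta)=J_{|m|}(j_{|m|,q}\,r)\,e^{im\vartheta},$$

where $j_{m,q}$ is the $q$-th positive zero of $J_m$. We take real and imaginary parts, order them by eigenvalue, extend them by zero, and rescale them to other disks.

A *filter-wise rule* with $K$ bases consists of $K$ real finite measures of compact support, together with a map $w\mapsto w'$ from scalar filters on $D(1)$ into their span. The map need not be linear. We rescale it to each layer and apply it to every entry of $W_l$. The result is a DCFNet $F'$ with the same depth, widths, pooling and activations as $F$.

### 2.3 Parameter reduction

Layer $l$ of $F'$ has $KM_{l-1}M_l$ coefficients, however finely the original filters are resolved. Consider the networks of Theorem 3.5 with $s_0=0$ and $\kappa=1$. Solving the bounds of Theorems 3.5 and 4.1 for $K$ shows that the least number of bases with which a filter-wise rule guarantees $\|F(x)-F'(x)\|\le\varepsilon\|x\|$ up to depth $L$ is

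$$K\asymp\Big(\frac1\varepsilon+\frac{\log L}{\log(e+\varepsilon\log L)}\Big)^2,\qquad 0<\varepsilon<c.\tag{2}$$

## 3. Analysis of the Truncation Error

We first compare two general CNNs, and then construct decomposed filters to which the comparison applies. The proofs are in Appendix A.

### 3.1 Comparison of two CNNs

Let $g\ge0$ be the first FB basis on $D(1/2)$, with unit $L^2$ norm, and put $\chi=g*g$. Then $0\le\chi\le1$, and $\chi$ vanishes outside $D(1)$. Also $\chi=\hat\rho$ for the radial probability density $\rho=(2\pi)^{-2}|\hat g|^2$, and

$$\int|v|^2\rho(v)\,dv=\|\nabla g\|^2=4j_{0,1}^2<24.$$

Let $A_t$ be the convolution with symbol $\chi(t\xi)$, and define

$$Q_t(x,y)=\iint|x(u-tv)-y(u)|^2\rho(v)\,dv\,du.\tag{3}$$

Expanding the square gives

$$Q_t(x,y)=\|x\|^2+\|y\|^2-2\langle A_tx,y\rangle=\|A_tx-y\|^2+\int\big(1-\chi(t\xi)^2\big)|\hat x|^2.\tag{4}$$

Because $\rho$ is nonnegative, an activation cannot increase (3). Because $\rho$ is band-limited, (4) compares $x$ with $y$ only at low frequencies. An activation may increase the term $\|A_tx-y\|^2$, but the last term of (4) must then fall by at least as much.

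To include pixel grids, let $X_h$ be the space of signals with spectrum in $[-\pi/h,\pi/h]^2$. Such a signal is determined by its samples on $h\mathbb Z^2$, and $\|y\|^2=h^2\sum_k|y(k)|^2$. Let $\sigma^h(y)\in X_h$ be the signal with samples $\sigma(y(k))$. We set $X_0=L^2$ and $\sigma^0=\sigma$.

**Lemma 3.1.** *Let $x\in L^2$, $y\in X_h$ and $0\le h\le\pi t$.*

*(a) $\|x-y\|^2\le2Q_t(x,y)$ and $Q_t(x,x)\le36\,\omega(x,t)^2$.*

*(b) Under (A1), $Q_t(\sigma(x),\sigma^h(y))\le Q_t(x,y)$.*

*(c) If $W$ is a convolution with $\|\hat W\|_\infty\le1$ and $W':X_h\to L^2$ is linear and non-expansive, then*

$$Q_t(Wx,W'y)^{1/2}\le Q_t(x,y)^{1/2}+\|(W-W')A_tx\|.$$

*(d) For $t'\ge t$,*

$$Q_{t'}(x,y)\le Q_t(x,y)+6(t'^2-t^2)\int_{t|\xi|\le1}|\xi|^2\big(|\hat x|^2+|\hat y|^2\big).$$

Part (d) lets the comparison scale grow, at a cost that we charge to the energy removed by pooling. Given $t_0,\epsilon\ge0$, put

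$$t_l^2=t_0^2+\epsilon^2(s_1^2+\dots+s_l^2).$$

**Theorem 3.2.** *Let $F$ satisfy (A1)–(A3). Let $0\le h_l\le\pi t_l$ for $0\le l\le L$, and let $W_l':X_{h_{l-1}}\to X_{h_l}$ be linear and non-expansive. For $x\in X_{h_0}$, define $y^{(0)}=x$ and $y^{(l)}=\sigma_l^{h_l}(W_l'P_ly^{(l-1)})$. Then*

$$\|x^{(L)}-y^{(L)}\|\le9\,\omega(x,t_0)+5\epsilon\|x\|+2\sum_{l=1}^Le_l,$$

*where $e_l=\|(W_l-W_l')A_{t_l}P_lx^{(l-1)}\|$.*

Only the frequencies $|\xi|\le1/t_l$ enter $e_l$.

For an application to sampling, consider a *pixel network* $G$. Its layer $l$ applies a discrete pooling filter and a discrete convolution on $h_{l-1}\mathbb Z^2$. It then optionally averages $2\times2$ blocks with stride 2, and applies $\sigma_l$ at each pixel of the resulting grid $h_l\mathbb Z^2$. The *alias-free version* of $G$ is the network (1) with the same symbols, extended by zero outside their Nyquist squares. The symbol of the block average is absorbed into $W_l$, and nothing is subsampled.

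**Corollary 3.3.** *Let $F$ satisfy (A1)–(A3), and put $E=9\,\omega(x,t_0)+5\epsilon\|x\|$.*

*(a) If the filters of $F'$ satisfy (A2) and $\hat W_l'=\hat W_l$ on $|\xi|\le1/t_l$, then $\|F(x)-F'(x)\|\le E$.*

*(b) Suppose that $F$ is the alias-free version of a pixel network $G$ with $h_l\le\pi t_l$ for $0\le l\le L$. Then for $x\in X_{h_0}$ and every $v\in\mathbb R^2$,*

$$\|F(x)-G(x)\|\le E,\qquad\|G(T_vx)-T_vG(x)\|\le2E.$$

The condition in (b) holds with $t_0=h_0/\pi$ when each stride follows an average over a window of width $C/\epsilon$ pixels. Neither bound depends on the depth, the widths or the number of scales.

### 3.2 Multi-scale filters with FB and random bases

Distinct compactly supported filters cannot agree on a band of frequencies. We therefore need agreement to high order at the origin, with no increase in the operator norm. Let $E_K$ be the span of the $K$ leading FB bases on $D(2)$.

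**Proposition 3.4.** *There is an absolute constant $K_0$ with the following property. For integers $n\ge1$ and $K\ge K_0n^2$, there is a linear map from finite measures on $D(1)$ into $E_K$ whose entrywise application $W\mapsto W'$ satisfies*

$$\|\hat W'\|_\infty\le\|\hat W\|_\infty,\qquad\|\hat W'(\xi)-\hat W(\xi)\|\le(|\xi|/n)^{2n}\|\hat W\|_\infty\tag{5}$$

*for matrix filters of every size.*

Fix $s_0\ge0$ and $\kappa\ge1$, and assume:

> **(A4)** $W_l$ is a finite measure supported on $D(r_l)$, where $0<r_l\le\kappa(s_0^2+s_1^2+\dots+s_l^2)^{1/2}$.

This is the usual multi-scale architecture, in which the filters grow as pooling coarsens the signal. A network that begins with a blur allows $s_0=0$. A network without pooling is covered by taking $s_0=\max_lr_l$.

**Theorem 3.5.** *Let $K\ge K_0$. There is a linear filter-wise rule, using the $K$ leading FB bases on $D(2r_l)$, with the following property. For every CNN satisfying (A1)–(A4), the DCFNet $F'$ satisfies (A2), and for every $x\in L^2$,*

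$$\|F(x)-F'(x)\|\le9\,\omega(x,\epsilon s_0)+7\epsilon\|x\|,\qquad\epsilon=C\kappa\,\frac{L^{C/\sqrt K}}{\sqrt K}.\tag{6}$$

The rule depends only on $K$. For $K\ge\log^2L$ we have $\epsilon\le C\kappa/\sqrt K$, so the bound for the whole network has the same order as the worst-case error of one layer.

**Theorem 3.6.** *Let $N\ge K\ge K_0$ and $K'\ge CK(K+\log N)$. Draw $K'$ independent standard Gaussian vectors in $E_N$. With probability at least $1-3/N$, a linear filter-wise rule with these bases preserves (A2) and satisfies (6), simultaneously for all CNNs satisfying (A1)–(A4).*

### 3.3 Three, six and ten bases

Let $\mathcal F_p$ be the set of the $(p+1)(p+2)/2$ FB bases with $|m|+2(q-1)\le p$. For $p=1,2,3$, these are the leading 3, 6 and 10 bases. For $p=2$ we need a stronger form of (A2), with a constant $0<\gamma<1$:

> **(A2′)** $\|\hat W_l(\xi)\|\le1-\gamma\min(1,r_l|\xi|)^2$.

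**Lemma 3.7.** *Let $W$ be a finite matrix measure on $D(1)$ with $\|\hat W\|_\infty\le1$. For every $R\ge1$, exactly one combination $W'$ of the bases $\mathcal F_p$ on $D(R)$ has the same moments as $W$ up to order $p$.*

*(a) If $p$ is odd, there is $R=R_p$ for which $\|\hat W'\|_\infty\le1$.*

*(b) If $p=2$ and $W$ satisfies (A2′) with $r_l=1$, there are $R=R_\gamma$ and $0<\gamma'\le\gamma$, depending only on $\gamma$, for which $\|\hat W'(\xi)\|\le1-\gamma'\min(1,|\xi|)^2$.*

In the next two theorems, $W_l$ is a finite measure on $D(r_l)$, and $F'$ is obtained by this moment matching on $D(Rr_l)$.

**Theorem 3.8.** *Let $p$ be odd. Under (A1)–(A3), the DCFNet with bases $\mathcal F_p$ satisfies*

$$\|F(x)-F'(x)\|\le C_p\,\omega\Big(x,\Big(\sum_lr_l^{p+1}\Big)^{1/(p+1)}\Big).$$

Condition (A2′) requires no smoothness of the filters. Recall the constant of Qiu et al.,

$$B_l=\max\Big\{\sup_\lambda\sum_{\lambda'}\|(W_l)_{\lambda',\lambda}\|_1,\ \sup_{\lambda'}\frac{M_{l-1}}{M_l}\sum_\lambda\|(W_l)_{\lambda',\lambda}\|_1\Big\},$$

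where $\lambda'$ and $\lambda$ index input and output channels. Let $B_l^*$ be the same expression with $r_l\|\cdot\|_2$ in place of $\|\cdot\|_1$.

**Proposition 3.9.** *If $B_l\le1$ and $B_l^*\le\Gamma$, then (A2′) holds after the channel rescaling of Section 2.1, with $\gamma$ depending only on $\Gamma$.*

**Theorem 3.10.** *Assume (A1), (A2′) and (A3). Suppose that $r_0>0$ and $\beta\ge0$ satisfy $r_l^2\le r_0^2+\beta^2\sum_{1\le i<l}r_i^2$ for all $l$. Then the DCFNet with six FB bases satisfies*

$$\|F(x)-F'(x)\|\le C_\gamma\big(\omega(x,r_0)+\beta\|x\|\big).$$

For constant radii we may take $r_0=r_1$ and $\beta=0$. If the radius doubles between stages of at least $n$ layers each, we may take $r_0=r_1$ and $\beta=2/\sqrt n$. As in the central limit theorem, the output is then determined up to a small error by the moments of order at most two.

## 4. Optimality of the Bounds

**Theorem 4.1.** *Let $K,L\ge1$, and consider any filter-wise rule with $K$ bases, possibly depending on $L$. There are a linear CNN of depth at most $L$, satisfying (A1)–(A4) with $s_0=0$ and $\kappa=r_l=1$, and an input $x\ne0$ such that*

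$$\|F(x)-F'(x)\|\ge c\min\Big(1,\frac{L^{c/\sqrt K}}{\sqrt K}\Big)\|x\|.$$

Thus nonlinear networks need no more bases than linear ones, up to a constant factor.

**Proposition 4.2.** *Fix a filter-wise rule with $K$ bases, independent of $L$. Consider single-channel linear networks without pooling that repeat one filter $w$ on $D(1)$. In each case below there is $c>0$, depending on the rule, such that the inequality holds for all large $L$ and some $x\ne0$.*

*(a) If $K<(p+2)(p+3)/2$, some $w$ satisfying (A2) gives $\|F(x)-F'(x)\|\ge cL^{1/(p+1)}\|\nabla x\|$.*

*(b) If $K\le5$, some $w$ satisfying (A2′) with an absolute $\gamma$ gives $\|F(x)-F'(x)\|\ge cL^{1/2}\|\nabla x\|$.*

Finally, non-expansiveness cannot be replaced by a uniform Lipschitz bound on all subnetworks.

**Example 4.3.** Take channels $(z,y,a)\in\mathbb C\times\mathbb C\times\mathbb R$, identity filters, no pooling, and an even depth $L$. For an integer $m\ge4$, the map $H(z)=|z|e^{im\arg z}/m$ is non-expansive. It is a rescaled phase harmonic (Mallat et al., 2020). Alternate the activations

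$$(z,y,a)\mapsto(z,H(z),a),\qquad(z,y,a)\mapsto(z,0,a+|z|/m-|y|).$$

Each pair composes to the projection $(z,y,a)\mapsto(z,0,a)$. Hence every run of consecutive layers is $C$-Lipschitz.

Now replace each filter by the projection onto $|\xi|\le m/2$, and take $x=(e^{iu_1}\mathbf 1_{D(T)},0,0)$ with $T\to\infty$. Up to $o(\|x\|)$, the projections keep $z$ and $a$ and erase $y$. The outputs therefore differ by $(L/2m+o(1))\|x\|$. For a non-expansive network, Corollary 3.3 would give at most $(18/m+o(1))\|x\|$.

## 5. Conclusion and Discussion

For non-expansive CNNs whose filter radii are bounded by the pooling scale, (2) gives the number of bases that a filter-wise decomposition needs, and FB bases attain it. The high frequencies created by the activations contribute no dependence on depth. The remaining logarithm is already present for linear networks.

The results have limits. The constants are not optimized, and they do not certify a compression of $3\times3$ filters at practical accuracy. Max pooling is not covered by (A3). The lower bounds in $L$ concern filter-wise rules, so joint retraining of all layers might do better. It is also open whether the number of channels can be reduced with an error independent of depth.

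## A. Proofs

We use Bernstein's inequality in the following form. If $W$ is supported on $D(r)$, every directional derivative of $\hat W$ of order $k$ has norm at most $r^k\|\hat W\|_\infty$. If in addition the moments of $W$ of order less than $k$ vanish, Taylor's formula gives

$$\|\hat W(\xi)\|\le\|\hat W\|_\infty\,(r|\xi|)^k/k!.\tag{7}$$

**Proof of Lemma 3.1.** (a) By Plancherel's formula,

$$Q_t(x,y)=\int\chi(t\xi)|\hat x-\hat y|^2+(1-\chi(t\xi))\big(|\hat x|^2+|\hat y|^2\big)\ge\tfrac12\|x-y\|^2.$$

Also $Q_t(x,x)\le\omega(x,t)^2\int(1+|v|)^2\rho\le(1+\sqrt{24})^2\omega(x,t)^2$.

(b) For $h=0$, use (3). For $h>0$, put $\rho_t=t^{-2}\rho(\cdot/t)$. Since $h\le\pi t$, we have $A_tx\in X_h$, so

$$\langle A_tx,y\rangle=h^2\sum_{k\in h\mathbb Z^2}A_tx(k)\cdot y(k).$$

Poisson summation gives $h^2\sum_k\rho_t(k-u)=1$ for almost every $u$. Hence (4) becomes

$$Q_t(x,y)=h^2\sum_k\int|x(u)-y(k)|^2\rho_t(k-u)\,du.$$

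Applying $\sigma$ does not increase any integrand.

(c) Since $A_t$ commutes with $W$,

$$\|A_tWx-W'y\|\le\|A_tx-y\|+\|(W-W')A_tx\|.$$

The last term of (4) does not increase when $x$ is replaced by $Wx$. The triangle inequality in $\mathbb R^2$ gives the claim.

(d) Since $\rho$ is radial, the Hessian of $\chi$ has norm at most 12, and $\nabla\chi(0)=0$. Therefore $|\chi(t'\xi)-\chi(t\xi)|\le6(t'^2-t^2)|\xi|^2$, and this difference vanishes when $t|\xi|>1$. Now use $Q_{t'}-Q_t=2\langle(A_t-A_{t'})x,y\rangle$. ∎

**Proof of Theorem 3.2.** Put $q_l=Q_{t_l}(x^{(l)},y^{(l)})^{1/2}$ and

$$d_l=\|x^{(l-1)}\|^2-\|P_lx^{(l-1)}\|^2+\|y^{(l-1)}\|^2-\|P_ly^{(l-1)}\|^2.$$

No operation in either network increases the norm, so $\sum_ld_l\le2\|x\|^2$.

By Lemma 3.1(c), applying $P_l$ to both signals does not increase $Q_{t_{l-1}}$. Assumption (A3) says that $s_l^2|\xi|^2|\hat P_l|^2\le1-|\hat P_l|^2$. By (d), passing from $t_{l-1}$ to $t_l$ after pooling therefore costs at most $6\epsilon^2d_l$. Parts (c) and (b) then give

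$$q_l\le(q_{l-1}^2+6\epsilon^2d_l)^{1/2}+e_l.$$

By induction,

$$q_L\le\Big(q_0^2+6\epsilon^2\sum_ld_l\Big)^{1/2}+\sum_le_l\le6\,\omega(x,t_0)+\sqrt{12}\,\epsilon\|x\|+\sum_le_l.$$

Multiply by $\sqrt2$ and use (a). ∎

**Proof of Corollary 3.3.** In (a), every $e_l$ is zero.

In (b), let $W_l'$ be the discrete convolution followed by the strided average, if there is one. The strided average is non-expansive from $X_h$ to $X_{2h}$ by Jensen's inequality. Subsampling does not change a signal with spectrum in $|\xi|\le1/t_l\le\pi/h_l$, so again $e_l=0$. The last inequality follows because $F$ commutes with translations. ∎

**Proof of Proposition 3.4.** We smooth the filter, project it onto $E_K$, and restore its moments.

*Step 1: smoothing.* Fix a smooth even probability density $\nu$ supported on $D(1)$ with $\hat\nu\ge0$. It satisfies

$$c\min(1,|\eta|)^2\le1-\hat\nu(\eta)\le\min(1,|\eta|)^2,\qquad\hat\nu(\eta)\le C(1+|\eta|)^{-4}.$$

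Put $b(\xi)=\hat\nu(\xi/4n)$ and

$$\hat\varphi=\sum_{k=0}^{n-1}\binom{2n}{k}(1-b)^kb^{2n-k}.$$

This is a polynomial in $b$ of degree at most $2n$ without constant term. So $\varphi$ is smooth, even and supported on $D(1/2)$.

The value $\hat\varphi$ is the probability of fewer than $n$ failures in $2n$ independent trials with success probability $b$. Hence $\hat\varphi\le(4b)^n$ and $(1-b)^n\le1-\hat\varphi\le4^n(1-b)^n$. With $\theta(\xi)=\min(1,|\xi|/n)^{2n}$, this gives

$$0\le\hat\varphi\le\min(1,4b)^n,\qquad c^n\theta\le1-\hat\varphi\le(|\xi|/2n)^{2n}.\tag{8}$$

In particular, $\varphi*q=q$ for every $q$ in the space $\mathcal P$ of polynomials of degree less than $2n$.

*Step 2: projection.* Let $\Pi$ be the orthogonal projection of $L^2(D(2))$ onto $E_K$. For a complex measure $w$ on $D(1)$, the function $f=\varphi*w$ is smooth and supported on $D(3/2)$. By (8),

$$|\xi|^{2n}\hat\varphi\le(Cn^2)^n(1+|\xi|/4n)^{-2n}.$$

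Thus $\|\Delta^nf\|\le(Cn^2)^n\|\hat w\|_\infty$. By Weyl's law, the Dirichlet eigenvalues after the $K$-th are at least $cK$. Expanding $f$ in eigenfunctions gives

$$\|f-\Pi f\|\le(cK)^{-n}\|\Delta^nf\|\le\delta^n\|\hat w\|_\infty,\qquad\delta=C/K_0.\tag{9}$$

*Step 3: moments.* For $q\in\mathcal P$, let $\|q\|$ denote the norm on $D(2)$. There is an absolute $c_1>0$ such that

$$\int_{D(1)}q^2\ge c_1^n\|q\|^2.$$

To see this, expand $q$ in tensor Legendre polynomials on $[-\frac12,\frac12]^2$, and recall that the Legendre polynomial of degree $k$ is bounded by $8^k$ on $[-4,4]$.

Let $f_q=\varphi*(q\mathbf 1_{D(1)})$. Then $\langle f_q,q\rangle=\int_{D(1)}q^2$ and $\|f_q\|\le\|q\|$. By (9), $\|f_q-\Pi f_q\|\le2\delta^n\|q\|$. For $\delta\le c_1/4$ it follows that

$$\|q\|\,\|\Pi q\|\ge\langle\Pi f_q,q\rangle\ge(c_1^n-2\delta^n)\|q\|^2\ge\tfrac12c_1^n\|q\|^2.$$

So the functional $\Pi q\mapsto\langle f-\Pi f,q\rangle$ is well defined on $\Pi\mathcal P$. It is represented by a unique $f_1\in\Pi\mathcal P$, which depends linearly on $w$ and satisfies $\|f_1\|\le2(\delta/c_1)^n\|\hat w\|_\infty$.

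Define $w'=\Pi f+f_1\in E_K$, which is real when $w$ is real. The difference $w'-f$ is orthogonal to $\mathcal P$, is supported on $D(2)$, and has $L^1$ and $L^2$ norms at most $(C\delta)^n\|\hat w\|_\infty$. By (7),

$$|\hat w'-\hat f|\le(C\delta)^n\theta\,\|\hat w\|_\infty.$$

For $K_0$ large enough, (8) now yields

$$|\hat w'-\hat\varphi\hat w|\le\tfrac12(1-\hat\varphi)\|\hat w\|_\infty.\tag{10}$$

*Step 4: conclusion.* Even without the factor $\frac12$, (10) implies $|\hat w'|\le\|\hat w\|_\infty$ and $|\hat w'-\hat w|\le2(1-\hat\varphi)\|\hat w\|_\infty$. By (8), these give (5) for scalar filters. For a matrix filter, apply the scalar result to $w=a_1^*Wa_2$, where $a_1,a_2$ are arbitrary complex unit vectors. ∎

**Proof of Theorem 3.5.** Take $n=\lfloor\sqrt{K/K_0}\rfloor$ and apply Proposition 3.4 at scale $r_l$ in each layer. Use Theorem 3.2 with

$$h_l=0,\qquad\epsilon=2\kappa L^{1/(2n)}/n,\qquad t_0=\epsilon s_0.$$

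By (A4), $r_l/t_l\le\kappa/\epsilon$. Hence (5) gives

$$e_l\le\Big(\frac{\kappa}{n\epsilon}\Big)^{2n}\|x\|=\frac{4^{-n}}L\|x\|.$$

Thus $\sum_le_l\le\epsilon\|x\|$. Since $n\ge c\sqrt K$ and the bound is increasing in $\epsilon$, (6) follows. ∎

**Proof of Theorem 3.6.** Keep $n$, $\varphi$ and $w\mapsto w'$ as above. Let $B\ge2$ be an absolute integer, fixed below. Let $V\subset E_N$ be spanned by $E_K$ and the projections onto $E_N$ of the polynomials of degree less than $Bn$. Then $d=\dim V\le CK$.

For a coefficient vector $a\in\mathbb R^{K'}$, write the corresponding combination of the random bases as $Ga+Ha$, with $Ga\in V$ and $Ha\in E_N\ominus V$. The matrices $G$ and $H$ are independent and standard Gaussian.

We use the following bounds (Davidson and Szarek, 2001). The singular values of a standard Gaussian $k\times k'$ matrix, $k\le k'$, are at least $\sqrt{k'}-\sqrt k-\tau$ and at most $\sqrt{k'}+\sqrt k+\tau$. Each bound fails with probability at most $e^{-\tau^2/2}$. So with probability at least $1-1/N$, the map $G$ has a right inverse $G^+$ of norm at most $2/\sqrt{K'}$.

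Condition on $G$, and let $Z$ be the restriction of $H$ to the range of $G^+$. It is a standard Gaussian matrix with $d$ columns, and $\|Z\|\le4\sqrt N$ with probability at least $1-1/N$. We can write $\widehat{Za}(\xi)=a\cdot Z^Te_\xi$, where $e_\xi$ is the projection of $e^{-iu\cdot\xi}$ onto $E_N\ominus V$. Every $f\in E_N$ vanishes on the boundary and satisfies $\|\nabla f\|\le C\sqrt N\|f\|$. Therefore

$$\|e_\xi\|\le C\min(1,\sqrt N/|\xi|),\qquad\|e_\xi-e_{\xi'}\|\le C|\xi-\xi'|.$$

Take an $N^{-1/2}$-net of $D(N)$ with at most $CN^3$ points. By Gaussian concentration and a union bound, $|Z^Te_\xi|\le C\sqrt{d+\log N}$ on the net, with probability at least $1-1/N$. The bounds on $\|Z\|$ and $e_\xi$ extend this estimate to all $\xi\in\mathbb R^2$.

Let $\|\hat w\|_\infty\le1$ and put $\zeta=HG^+w'$. Then $w'+\zeta$ lies in the span of the random bases and depends linearly on $w$. By (8) and Step 3, $\|w'\|\le\|\varphi\|+1\le Cn$. Hence

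$$\|\hat\zeta\|_\infty\le C\sqrt{K(K+\log N)/K'}\le\tfrac14.$$

Choose an absolute $B_0\ge1$ such that $4b\le\frac12$ for $|\xi|\ge B_0n$. In that region, $|\hat\zeta|\le\frac12(1-\hat\varphi)$. The moments of $\zeta$ of order less than $Bn$ vanish, so for $|\xi|\le B_0n$, (7) gives

$$|\hat\zeta(\xi)|\le\Big(\frac{2e|\xi|}{Bn}\Big)^{Bn}\le\Big(\frac{2eB_0}B\Big)^{Bn}\theta(\xi).$$

By (8), this is also at most $\frac12(1-\hat\varphi)$ when $B$ is large enough.

Thus $w'+\zeta$ satisfies (10) without the factor $\frac12$. Step 4 and the proof of Theorem 3.5 apply unchanged. ∎

**Proof of Lemma 3.7.** Constants here may depend on $p$. We use the classical identities (Watson, 1944)

$$\int_0^1J_m(jr)J_m(\varrho r)\,r\,dr=\frac{jJ_{m+1}(j)J_m(\varrho)}{j^2-\varrho^2}\quad(j=j_{m,q}),\qquad J_m(\varrho)=\frac{(\varrho/2)^m}{m!}\prod_q\Big(1-\frac{\varrho^2}{j_{m,q}^2}\Big).$$

Put $G_{m,s}(z)=\prod_{q>s}(1-z/j_{m,q}^2)$. In polar frequency coordinates, the transforms of $\psi_{m,1},\dots,\psi_{m,s}$ span exactly the functions

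$$e^{im\vartheta}\varrho^{|m|}\,T(\varrho^2)\,G_{|m|,s}(\varrho^2),\qquad T\text{ a polynomial of degree less than }s.$$

The functions $e^{im\vartheta}\varrho^{|m|+2k}$ with $|m|+2k\le p$ form a basis of the polynomials of degree at most $p$. Since $G_{m,s}(0)=1$, the map from the span of $\mathcal F_p$ to the moments of order at most $p$ is triangular and invertible.

Let $\phi_\alpha$, $|\alpha|\le p$, be the dual basis, so that $\hat\phi_\alpha(\eta)=(-i\eta)^\alpha/\alpha!+O(|\eta|^{p+1})$. With $\eta=R\xi$,

$$\hat W'(\xi)=\sum_{|\alpha|\le p}R^{-|\alpha|}a_\alpha\hat\phi_\alpha(\eta),\qquad a_\alpha=\int u^\alpha\,dW(u).$$

Bernstein's inequality gives $\|a_\alpha\|\le1$. Consequently

$$\|\hat W'(\xi)\|\le|\hat\phi_0(\eta)|+C/R.\tag{11}$$

*The radial term.* Let $s=\lfloor p/2\rfloor+1$ and $j_q=j_{0,q}$. Then $\hat\phi_0=T(\varrho^2)G_{0,s}(\varrho^2)$, where $T$ is the Taylor polynomial of $1/G_{0,s}$ of degree $s-1$. All Taylor coefficients of $1/G_{0,s}$ are positive. Hence $0<\hat\phi_0<1$ for $0<\varrho<j_{s+1}$, and $1-\hat\phi_0$ vanishes to order exactly $2s$ at zero.

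For $\varrho>j_s$,

$$|\hat\phi_0|=|J_0(\varrho)|\,\frac{T(\varrho^2)}{\prod_{q\le s}(\varrho^2/j_q^2-1)}.$$

The fraction is decreasing, as one sees by dividing its numerator and denominator by $\varrho^{2s}$. Let $\varrho_*\in(j_s,j_{s+1})$ be a zero of $J_1=-J_0'$. Since $(J_0^2+J_1^2)'=-2J_1^2/\varrho\le0$, we have $|J_0(\varrho)|\le|J_0(\varrho_*)|$ for $\varrho\ge\varrho_*$. So $|\hat\phi_0|\le\hat\phi_0(\varrho_*)<1$ there. Altogether, for some $c_0>0$,

$$|\hat\phi_0(\eta)|\le1-c_0\min(1,|\eta|)^{2s}.\tag{12}$$

(a) Here $2s=p+1$. For $|\eta|\le1$, expand $\hat W$ to order $p$. The terms with $\alpha=0$ cancel in $\hat W'-\hat\phi_0\hat W$, which leaves

$$\|\hat W'(\xi)-\hat\phi_0(\eta)\hat W(\xi)\|\le C|\eta|^{p+1}/R.$$

For $|\eta|\ge1$, use (11). In both cases, (12) gives $\|\hat W'\|\le1$ once $R\ge C/c_0$.

(b) For $|\alpha|=1$ we have $\hat\phi_\alpha=(-i\eta)^\alpha G$, where $G=G_{1,1}(|\eta|^2)=1-c|\eta|^2+O(|\eta|^4)$. Since $\hat\phi_0=1-O(|\eta|^4)$, we have $\frac12\le G\le\hat\phi_0\le1$ on a disk $|\eta|\le\eta_0\le1$. On this disk, Taylor expansion gives

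$$\hat W'(\xi)=G\,\hat W(\xi)+(\hat\phi_0-G)\,a_0+O(|\eta||\xi|^2),$$

uniformly in $R\ge1$. Thus

$$\|\hat W'(\xi)\|\le1-\tfrac\gamma2|\xi|^2+C|\eta||\xi|^2\le1-\tfrac\gamma4|\xi|^2,$$

after decreasing $\eta_0$ in terms of $\gamma$. For $|\eta|\ge\eta_0$, (11) and (12) give $\|\hat W'\|\le1-c_0\eta_0^4/2$ once $R$ is large. ∎

In both cases of the lemma, applying (7) to $W_l-W_l'$ gives

$$\|\hat W_l(\xi)-\hat W_l'(\xi)\|\le2(Rr_l|\xi|)^{p+1}.\tag{13}$$

**Proof of Theorem 3.8.** Use Theorem 3.2 with $\epsilon=0$, $h_l=0$ and $t_0=t=(\sum_lr_l^{p+1})^{1/(p+1)}$. Let $z=P_lx^{(l-1)}$. The map $x\mapsto z$ is non-expansive and commutes with translations, so $\omega(z,t)\le\omega(x,t)$.

For $t|\xi|\le1$,

$$(t|\xi|)^{2p+2}\le t^2|\xi|^2\le C\big(|1-e^{it\xi_1}|^2+|1-e^{it\xi_2}|^2\big).$$

Together with (13), this gives $e_l\le C_p(r_l/t)^{p+1}\omega(x,t)$. Sum over $l$. ∎

**Proof of Proposition 3.9.** Rescale so that $r_l=1$. Let $\xi\ne0$, $\tau=\min(1,|\xi|)$ and $0<\delta<1$. For each entry $w$ there is a phase $\alpha$ with $|\hat w(\xi)|=\int w(u)\cos(u\cdot\xi+\alpha)\,du$.

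The set of $u\in D(1)$ where $|\sin(u\cdot\xi+\alpha)|\le\delta\tau$ lies in $O(1+|\xi|)$ strips of width $O(\delta\tau/|\xi|)$. Its area is therefore at most $C\delta$. Outside this set, the cosine has modulus at most $1-b$, where $b=\delta^2\tau^2/2$. By Cauchy–Schwarz,

$$|\hat w(\xi)|\le(1-b)\|w\|_1+b\sqrt{C\delta}\,\|w\|_2.$$

Schur's test gives $\|\hat W_l(\xi)\|\le1-b+b\sqrt{C\delta}\,\Gamma$ in the rescaled channels. Choose $\delta$ with $\sqrt{C\delta}\,\Gamma\le\frac12$, and take $\gamma=\delta^2/4$. ∎

**Proof of Theorem 3.10.** We first show that there is $\Theta\ge1$, depending only on $\gamma$, such that

$$Q_t(W_lx,W_l'y)\le Q_t(x,y)\qquad\text{whenever }t\ge\Theta r_l.\tag{14}$$

We compare the integrands of (4) at each frequency. For $t|\xi|>1$ it is enough that both filters are non-expansive. For $0<t|\xi|\le1$, put

$$\tau=r_l|\xi|\le1,\qquad a=\gamma'\tau^2,\qquad\chi=\chi(t\xi),\qquad d=\chi\hat x-\hat y.$$

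Both symbols have norm at most $1-a$. By (13) and convexity,

$$|\chi\hat W_l\hat x-\hat W_l'\hat y|^2\le\big((1-a)|d|+2R^3\tau^3|\hat x|\big)^2\le|d|^2+\frac{4R^6}{\gamma'}\tau^4|\hat x|^2.$$

Since $\rho$ is an even probability density, $1-\chi^2\ge ct^2|\xi|^2$ in this range. So the last integrand of (4) decreases by at least

$$(1-\chi^2)\,a\,|\hat x|^2\ge c\,\Theta^2\gamma'\tau^4|\hat x|^2.$$

For large $\Theta$ the decrease dominates, which proves (14).

Now set $t_l^2=\Theta^2(r_0^2+\beta^2\sum_{1\le i\le l}r_i^2)$, so that $t_{l-1}\ge\Theta r_l$. In layer $l$, neither the pooling nor the two convolutions increase $Q_{t_{l-1}}$. We then pass to $t_l$ by Lemma 3.1(d). On $t_{l-1}|\xi|\le1$, each convolution removes at least the fraction $\gamma'r_l^2|\xi|^2$ of the energy. The cost of this step is therefore at most $6\Theta^2\beta^2/\gamma'$ times the energy lost in the two convolutions. The activation does not increase $Q_{t_l}$.

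The energy losses sum to at most $2\|x\|^2$, so

$$Q_{t_L}(F(x),F'(x))\le36\,\omega(x,\Theta r_0)^2+12\,\Theta^2\beta^2\|x\|^2/\gamma'.$$

Lemma 3.1(a) completes the proof. ∎

**Proof of Theorem 4.1.** Take identity activations, $\hat P_1(\xi)=(1+|\xi|^2)^{-1/2}$, and no further pooling. Let $\varepsilon$ be the supremum of the relative error over such networks of depth at most $L$. We may assume $\varepsilon\le\frac14$. The symbols are continuous, so at every $\xi$ the product of the original symbols and the product of their replacements differ by at most $\varepsilon(1+|\xi|)$.

Put $m=\lceil\sqrt{2K}\rceil$ and $I=\{0,\dots,m-1\}^2$.

*One layer.* Take one input channel and $m^2$ output channels, with filters $\delta_v/m$ for $v\in I/(2m)$. The vectors $\hat W(\xi)$, $\xi\in4\pi I$, form an orthonormal basis of $\mathbb C^{m^2}$. All the vectors $\hat W'(\xi)$ lie in one subspace of dimension at most $K\le m^2/2$. Some basis vector is at distance at least $1/\sqrt2$ from that subspace. Since $1+|\xi|\le18m$ on $4\pi I$, we obtain $\varepsilon\ge1/(26m)$. Thus $\Lambda:=1/(26\varepsilon)\le m$.

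*$L$ layers.* Take one channel and repeat $w=\delta_v$. The function $q(\xi)=e^{iv\cdot\xi}\hat w'(\xi)$ satisfies $|q^L-1|\le\frac12$ on $D(\Lambda)$. By continuity, $q=\zeta\exp(L^{-1}\operatorname{Log}q^L)$ on this disk, for a constant root of unity $\zeta$. Hence

$$|e^{-iv\cdot\xi}-\zeta^{-1}\hat w'(\xi)|\le2/L\qquad(|\xi|\le\Lambda).$$

Consider the matrix $(e^{-iv\cdot\xi})$ indexed by $v\in I/(2m)$ and $\xi\in\Lambda I/(2m)$. By the last estimate, it is within $2m^2/L$ in operator norm of a matrix of rank at most $K<m^2$.

This matrix equals $V\otimes V$, where $V$ is the Vandermonde matrix with nodes $z_k=e^{-ik\Lambda/(4m^2)}$, $0\le k<m$. We have $|z_k-z_{k'}|\ge|k-k'|\Lambda/(8m^2)$ and

$$\prod_{k'\ne k}|k-k'|\ge(m-1)!/2^{m-1}\ge(m/2e)^{m-1}.$$

The coefficients of each Lagrange polynomial therefore have $\ell^1$ norm at most $(32em/\Lambda)^{m-1}$. It follows that $\|V^{-1}\|\le\sqrt m\,(32em/\Lambda)^m$.

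The distance from $V\otimes V$ to the singular matrices is $\|V^{-1}\|^{-2}$. Therefore

$$L\le2m^3(32em/\Lambda)^{2m}\le(Cm\varepsilon)^{2m}.$$

This gives $\varepsilon\ge cL^{1/(2m)}/m$, and $m\le3\sqrt K$. ∎

**Proof of Proposition 4.2.** In (a), let $d=p+1$ and $w=\delta_v$. In (b), let $d=2$, and let $w$ be the uniform probability density on $v+D(1/2)$. This filter satisfies (A2′) by Proposition 3.9.

As $v$ ranges over $D(1/2)$, the moment vectors of these filters up to order $d$ span a space of dimension $(d+1)(d+2)/2>K$. Indeed, no nonzero polynomial integrates to zero against all of them. Fix $v$ such that no element of the span of the bases has the same moments as $w$ up to order $d$. Put $q=\hat w'/\hat w$ near the origin.

By concentrating the spectrum of $x$ near $\pm\xi$, we see that the supremum of $\|F(x)-F'(x)\|/\|\nabla x\|$ is at least

$$|\hat w(\xi)|^L\,|q(\xi)^L-1|\,/\,|\xi|.$$

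If $q(0)^L\ne1$, this is unbounded as $\xi\to0$. Otherwise $q(0)=\pm1$ and $q^L=(q/q(0))^L$. By the choice of $v$,

$$q(\xi)/q(0)=1+H(\xi)+O(|\xi|^{k+1}),$$

where $H$ is a nonzero homogeneous polynomial of degree $1\le k\le d$.

Fix $\eta$ with $e^{H(\eta)}\ne1$, and take $\xi=L^{-1/k}\eta$. Then $(q(\xi)/q(0))^L\to e^{H(\eta)}$. The factor $|\hat w(\xi)|^L$ equals 1 in (a), and it is bounded below in (b) because $k\le2$. For large $L$, the ratio is therefore at least $cL^{1/k}\ge cL^{1/d}$. ∎
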